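# Directed Multicuts at Polynomial Distance Can Require Almost Half of the Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study what fraction of the edges of an unweighted directed graph must be deleted in order to separate all pairs of vertices at distance at least $L$. In an undirected $n$-vertex graph, an $O(\log n/L)$-fraction suffices. Chuzhoy and Khanna showed that in a directed graph a constant fraction of the *vertices* may be needed, even when $L$ is polynomial in $n$. Their instances, however, have multicuts containing a polynomially small fraction of the *edges*.

We show that for every $\delta>0$ there are $\gamma>0$ and arbitrarily large directed acyclic graphs in which every set containing a $(1/2+\delta)$-fraction of the edges includes a shortest path of the original graph of length at least $n^{\gamma}$. This gives unit-capacity instances with $m$ edges whose maximum multicommodity flow is $m^{1-\Omega_\delta(1)}$ and whose minimum multicut exceeds $(1/2-\delta)m$. The constant $1/2$ is optimal, and $\gamma$ must tend to $0$ with $\delta$. We also construct digraphs, no longer acyclic, with all in- and out-degrees equal to $4$, in which separating all pairs at distance $n^{\Omega(1)}$ requires more than $n/400$ edges.

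## 1. INTRODUCTION

The standard example of a large flow-cut gap in undirected graphs is a bounded-degree expander, with a demand between every two vertices at distance $L=\Theta(\log n)$ or more [13, 10]. Each unit of flow occupies at least $L$ of the $m$ edges, so the total flow is at most $m/L$, while every multicut contains $\Omega(m)$ edges. Region growing shows that no undirected graph behaves in this way when $L=\omega(\log n)$. In this paper we ask how large $L$ can be in a directed graph, and how large a fraction of the edges a multicut can be forced to contain. We first define the problem and review related work.

**Separating Distant Pairs:** Let $G$ be a simple directed graph with $n$ vertices and $m$ edges, all of unit length and unit capacity. A set $S$ of edges *separates* a pair $(s,t)$ if $G\setminus S$ has no path from $s$ to $t$. We denote by $\mathrm{sep}_L(G)$ the least number of edges that separate all pairs with $\mathrm{dist}_G(s,t)\ge L$. This is a directed multicut instance whose maximum multicommodity flow is at most $m/L$. Its solutions are also studied under the name of quasipartitions [15, 2].

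Chuzhoy and Khanna [7] proved that the directed flow-cut gap is $\tilde\Omega(n^{1/7})$, and Bodwin, Hoppenworth and Trabelsi [3] generalized their construction. The upper bound $\tilde O(n^{11/23})$ of [1] was recently improved to $n^{1/3+o(1)}$ by Bodwin and Samborska [4]. The construction of [7] is an analogue of the expander example for vertex deletion: all source-sink paths are polynomially long, and every solution contains a constant fraction of the vertices. It is transferred to edges by splitting each vertex, and this loses the second property. The edges created by splitting form a multicut, and they are a polynomially small fraction of all edges. The reduction of [4] to unit capacities and uniform lengths is likewise confined to the vertex setting.

For dense graphs, Varadarajan and Venkataraman [18] proved $\mathrm{sep}_L(G)=\tilde O(n^2/L^2)$. We know of no earlier family of graphs with $\mathrm{sep}_L(G)=\Omega(m)$ and $L=\omega(\log n)$.

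**Depth Reduction:** An older problem asks to destroy *all* paths with $L$ edges, whether or not their endpoints are far apart. Building on work of Erdős, Graham and Szemerédi [8], Valiant [17] showed that the depth $\Delta$ of an acyclic graph can be halved by deleting $O(m/\log\Delta)$ edges. Schnitger [16] constructed acyclic graphs of constant in-degree in which paths of polynomial length survive the deletion of any small constant fraction of the edges. Such a statement gives no lower bound on $\mathrm{sep}_L$, since the endpoints of a surviving path may be close in $G$.

**Our Results and Techniques:** We call a path of $G$ a *geodesic* if it is a shortest path in $G$ between its endpoints. Our main result is the following.

**Theorem 1.1.** *For every $\delta\in(0,1/2)$ and every integer $L\ge2$, there is a simple directed acyclic graph $G$ with $L^{O(1/\delta^6)}$ vertices and $m>0$ edges, such that every set of at least $(1/2+\delta)m$ edges contains a geodesic of $G$ with $L$ edges. In particular, $\mathrm{sep}_L(G)>(1/2-\delta)m$, while the corresponding maximum multicommodity flow is at most $m^{1-\Omega(\delta^6)}$.*

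The exponent is far below $1/7$, so the theorem does not improve the worst-case flow-cut gap as a function of $n$. What it determines is how large a share of the graph a multicut must take when the flow is small. The next theorem shows that the constant $1/2$ cannot be raised, and that the exponent has to depend on $\delta$.

**Theorem 1.2.** *Let $G$ be a simple directed graph with $n$ vertices and $m$ edges.*

*(a) For every integer $L\ge1$, $\mathrm{sep}_L(G)\le(\frac12+\frac1{2L})m$. Moreover, any unit-capacity multicut instance on $G$ with maximum flow $F$ has a solution of size at most $m/2+2\sqrt{mF}$.*

*(b) For every fixed $\gamma\in(0,1]$ and all sufficiently large $n$, if $L\ge n^\gamma$ then $\mathrm{sep}_L(G)\le(\frac12-\frac{\gamma}{11})m$.*

Thus the worst-case value of $\mathrm{sep}_L(G)/m$ tends to $1/2$ whenever $L\to\infty$ and $L=n^{o(1)}$. For $L=n^\gamma$ with fixed $\gamma$ and large $n$, it lies between $1/2-O(\gamma^{1/6})$ and $1/2-\Omega(\gamma)$.

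If we give up acyclicity and the sharp constant, we obtain graphs that are regular and of constant degree, as in the expander example.

**Theorem 1.3.** *There is a constant $\gamma_0>0$ such that, for infinitely many $n$, some simple $n$-vertex digraph with all in- and out-degrees equal to $4$ has $\mathrm{sep}_L>n/400$ for some $L\ge n^{\gamma_0}$.*

We now outline the proof of Theorem 1.1. We follow the plan of [7]: paths are divided into *types*, one graph makes the paths of each type long, and labels on a parabola prevent a path from leaving its type. Two features of that construction fail under edge deletion.

First, each edge in [7] belongs to a single type. A type can then be cut between two of its layers at the cost of about a $1/L$-fraction of its own edges. We use instead a graph $H$ over a finite field, in which each edge is shared by more than $L$ types. The layers of these types cross each other, so that deletions cannot be concentrated on one layer of every type. Making paths share edges by alternating among several directions is an idea of Hesse [12].

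Second, paths in [7] avoid damaged regions by means of a transitive closure of depth $O(L)$. By Valiant's lemma, $o(m)$ edge deletions destroy all $L$-edge paths in such a graph. We replace it by a multi-scale graph $D$ of the kind used in depth reduction.

It remains to combine the two graphs with only a small total loss over $L$ steps. For this we record only the *density* of the set reachable in the current layer. Its growth is controlled by the distribution of the surviving out-degrees, which is nearly the same in all relevant layers of a typical type. So if no long path survives, we obtain an $L$-valued potential that does not refer to layers. Such a potential cannot decrease along much more than half of the edges of $D$.

**Organization:** Section 2 collects the tools we use. Section 3 proves Theorem 1.1. Theorems 1.3 and 1.2 are proved in Sections 4 and 5, respectively.

## 2. PRELIMINARIES

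We write $[q]=\{1,\dots,q\}$. The *density* of a subset $R$ of a finite set $X$ is $|R|/|X|$.

**Flows and fractional multicuts:** A fractional multicut assigns lengths $x_e\ge0$ to the edges so that every source-sink path has length at least $1$. By LP duality, the minimum of $\sum_e x_e$ equals the maximum multicommodity flow under unit capacities.

**Expanders:** The following graphs are obtained by repeated 2-lifts of $K_{d,d}$.

**Fact 2.1** (Marcus, Spielman and Srivastava [14]). *For all $d\ge3$ and $j\ge0$, there is a simple $d$-regular bipartite graph with $d2^j$ vertices on each side whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$.*

We use two standard consequences. If $f,g$ are $[0,1]$-valued functions on the two sides and $(t,t')$ is a uniformly random edge, then
$$\big|\mathbb E[f(t)g(t')]-\mathbb E f\cdot\mathbb E g\big|\le 2/\sqrt d. \tag{1}$$
For $d=3$, every set $C$ of at most half of the vertices has at least $\frac{3-2\sqrt2}{2}|C|\ge|C|/12$ edges leaving it.

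**Entropy:** Let $\mathrm{Ent}$ denote Shannon entropy in natural logarithms. Let $P_0,P_1$ be distributions at total variation distance $\tau$, and let $P=(P_0+P_1)/2$. Both are at distance $\tau/2$ from $P$, so Pinsker's inequality gives
$$\mathrm{Ent}(P)-\frac{\mathrm{Ent}(P_0)+\mathrm{Ent}(P_1)}2=\frac{\mathrm{KL}(P_0\|P)+\mathrm{KL}(P_1\|P)}2\ge\frac{\tau^2}2. \tag{2}$$

**Directed low-diameter decompositions:** The next fact is needed only for Theorem 1.2(b).

**Fact 2.2** (see [5] for a stronger bound). *For $1\le\Delta\le n$, every digraph $G$ with $n$ vertices and $m$ edges has a set $S$ of $O(m\log^2n/\Delta)$ edges such that $\mathrm{dist}_G(v,v')\le\Delta$ whenever $v,v'$ lie in the same strongly connected component of $G\setminus S$.*

## 3. THE LOWER BOUND

Fix $\delta$ and $L$, and set
$$q=\lceil7/\delta\rceil,\qquad \eta=1/q,\qquad c=q^4.$$
Let $p$ be a prime with $Lq^4\le p\le2Lq^4$. We construct a simple acyclic graph $G$, together with a family of *canonical paths*, with the following properties.

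**(P1)** Every canonical path with $L$ edges is a geodesic.

**(P2)** Every set containing at least a $(1/2+\delta)$-fraction of the edges contains a canonical path with $L$ edges.

In the first two steps we construct the graphs $H$ and $D$. In the third step we combine them.

### 3.1 Step 1: Sharing Edges Among Types

The vertices of $H$ are the vectors $x=(x_0,x_1,\dots,x_c)\in\mathbb F_p^{c+1}$. A *type* is a vector $u\in\mathbb F_p^c$. It partitions the vertices into $p$ *layers*
$$\Lambda_u(h)=\Big\{x : x_0+\sum_{j=1}^c u_jx_j=h\Big\},\qquad h\in\mathbb F_p.$$
For a uniformly random point of a layer, the coordinates $x_1,\dots,x_c$ are independent and uniform.

A *color* is a pair $(i,\alpha)$, where $i\in[c]$ is its *direction* and $\alpha=(\alpha_j)_{j\in[c]\setminus\{i\}}\in\mathbb F_p^{c-1}$. It is *compatible* with type $u$ if $\alpha_j=u_j$ for all $j\ne i$. Each color is compatible with $p$ types, and each type is compatible with one color in each direction.

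For a color $(i,\alpha)$ and $b,z\in\mathbb F_p$, let
$$X(b,z)=\Big\{x : x_i=b,\ \ x_0+\sum_{j\in[c]\setminus\{i\}}\alpha_jx_j=z\Big\}.$$
The *biclique* $K(b,z)$ of this color consists of all edges from its *tail set* $X(b,z)$ to its *head set* $X(b,z+1)$. The edges of $H$ of color $(i,\alpha)$ are the edges of these $p^2$ bicliques.

If the color is compatible with $u$, then $X(b,h-u_ib)=\{x\in\Lambda_u(h):x_i=b\}$. This gives the following.

**Observation 1.** *Let the color $(i,\alpha)$ be compatible with $u$. The edges of this color that start in $\Lambda_u(h)$ form the $p$ bicliques $K(b,h-u_ib)$, $b\in\mathbb F_p$. Their tail sets partition $\Lambda_u(h)$, and their head sets partition $\Lambda_u(h+1)$, in both cases according to the value of $x_i$.*

We say that these $p$ bicliques *leave* $\Lambda_u(h)$. The first property of $H$ is that they form a good sample of all bicliques of their color.

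**Lemma 3.1.** *Fix a color and a function $f$ from its $p^2$ bicliques to $[0,1]$, with average $\bar f$. Choose a compatible type $u$ and $h\in\mathbb F_p$ uniformly and independently. With probability at least $1-q^2/(4p)$, the average of $f$ over the bicliques leaving $\Lambda_u(h)$ is at least $\bar f-\eta$.*

*Proof.* The pair $(u_i,h)$ is uniform in $\mathbb F_p^2$. Hence the $p$ variables $h-u_ib$ are uniform and pairwise independent. The average $\frac1p\sum_bf(K(b,h-u_ib))$ therefore has mean $\bar f$ and variance at most $1/(4p)$. Chebyshev's inequality completes the proof. ∎

The second property is that any subset of a layer is spread evenly over the tail sets in most directions. Let $R\subseteq\Lambda_u(h)$ have density $\rho$, and let $\rho_i(b)$ be the fraction of $\{x\in\Lambda_u(h):x_i=b\}$ that lies in $R$. Direction $i$ is *balanced for $R$* if $\rho_i(b)\ge\rho-\eta$ for at least $(1-\eta)p$ values of $b$.

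**Lemma 3.2.** *For every subset $R$ of a layer, at most $q^3/4$ directions are not balanced.*

*Proof.* Let $x$ be uniform in the layer. The spaces of mean-zero functions of $x_i$, for $i\in[c]$, are mutually orthogonal. The projection of $\mathbf 1_R-\rho$ onto the $i$th space is $\rho_i(x_i)-\rho$. Hence
$$\sum_{i=1}^c\mathbb E\big[(\rho_i(x_i)-\rho)^2\big]\le\rho(1-\rho)\le1/4.$$
A direction that is not balanced contributes more than $\eta^3$ to this sum. ∎

### 3.2 Step 2: Constructing Graph $D$

Let $d$ be the least power of $2$ with $d\ge4L^2q^2$, let $r=\lceil2q^2\ln L\rceil$, and let $Z=d2^r$. The vertex set of $D$ is $\{0,\dots,Z-1\}$. For $0\le j\le r$, partition it into consecutive intervals of length $d2^j$, called *level-$j$ intervals*. For each interval $I$ of level $j\ge1$, place a $d$-regular graph from Fact 2.1 between its left half $I_0$ and its right half $I_1$, and direct the edges from $I_0$ to $I_1$.

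The graph $D$ is simple, and every edge $(t,t')$ has $t<t'$. Each of the $r$ levels contributes $dZ/2$ edges, and all out-degrees are at most $rd$.

Multi-scale graphs of this kind go back to [8]. The fact that an ordering with few values agrees with only about half of their edges underlies the results of [6, 11] on maximum acyclic subgraph. We prove the version we need by a standard averaging argument over scales; see [9] for a similar one.

**Lemma 3.3.** *Let $N:\{0,\dots,Z-1\}\times[q]\to[L]$ be any function. Choose an edge $(t,t')$ of $D$ and $a,a'\in[q]$ uniformly and independently. Then*
$$\Pr[N(t',a')<N(t,a)]\le1/2+2\eta.$$

*Proof.* For an interval $I$, let $P_I$ be the distribution of $N(t,a)$ for uniform $(t,a)\in I\times[q]$. If $I$ has level at least $1$, let $\tau_I$ be the total variation distance between $P_{I_0}$ and $P_{I_1}$. A uniform edge of $D$ is obtained by choosing a uniform level $j\in[r]$, then a uniform level-$j$ interval $I$, and then a uniform edge from $I_0$ to $I_1$.

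Condition on $I$. Let $f_\ell(t)=\Pr_a[N(t,a)=\ell]$ and $g_\ell(t')=\Pr_{a'}[N(t',a')<\ell]$. The probability in question is $\sum_{\ell=1}^L\mathbb E[f_\ell(t)g_\ell(t')]$. By (1), it is at most $\Pr[Y_1<Y_0]+2L/\sqrt d$, where $Y_0\sim P_{I_0}$ and $Y_1\sim P_{I_1}$ are independent. Replacing $Y_1$ by an independent copy of $Y_0$ shows that $\Pr[Y_1<Y_0]\le1/2+\tau_I$. So the conditional probability is at most $1/2+\tau_I+\eta$.

Let $e_j$ be the average of $\mathrm{Ent}(P_I)$ over the level-$j$ intervals, so that $0\le e_j\le\ln L$. By (2), the average of $\tau_I^2$ at level $j$ is at most $2(e_j-e_{j-1})$. Averaging over $j$ gives $\mathbb E[\tau_I^2]\le2\ln L/r\le\eta^2$, and hence $\mathbb E[\tau_I]\le\eta$. ∎

### 3.3 Step 3: Combining the Graphs

Let $M=cZp^2$. A *cell* is a pair $w=(t,y)$, where $t\in\{0,\dots,Z-1\}^c$ and $y=(y_1,\dots,y_c)\in(\mathbb Z_M^2)^c$. The vertices of $G$ are the pairs $(w,x)$, where $w$ is a cell and $x$ is a vertex of $H$. In computations with $y$, we identify $\mathbb F_p$ with the integers $0,\dots,p-1$.

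The edges of $G$ come in *bundles*. A bundle is specified by a cell $w=(t,y)$, a color $(i,\alpha)$, and an edge $(t_i,t_i+s)$ of $D$. It leads from $w$ to the cell $w'=(t',y')$ given by
$$t'_i=t_i+s,\quad y'_i=y_i,\qquad\text{and}\qquad t'_j=t_j,\quad y'_j=y_j+s\cdot(\alpha_j,\alpha_j^2)\quad\text{for }j\ne i.$$
It contains an edge from $(w,x)$ to $(w',x')$ for every edge $(x,x')$ of $H$ of color $(i,\alpha)$. The bundle and its edges have *color* $(i,\alpha)$, *direction* $i$ and *step* $s$. All bundles contain the same number of edges.

The graph $G$ is acyclic because $\sum_it_i$ increases along every edge. It is simple because $w$ and $w'$ determine $i$, $s$ and $\alpha$; here we use $s\alpha_j<M$. Each of $Z,M,p$ is $L^{O(q^2)}$, so the number of vertices is
$$Z^cM^{2c}p^{c+1}=L^{O(q^6)}=L^{O(1/\delta^6)}.$$

A bundle or an edge is *of type $u$* if its color is compatible with $u$. A path is *of type $u$* if all its edges are, and it is *canonical* if it is of some type.

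**Fractional solution.** The next lemma establishes (P1). It uses the convexity argument of [7] once for each coordinate of the type.

**Lemma 3.4.** *Every canonical path with $L$ edges is a geodesic.*

*Proof.* Let $P$ be a path of type $u$ with $L$ edges, and let $P'$ be any path with the same endpoints. Fix $j\in[c]$, and consider the integers
$$A=\sum s,\qquad B=\sum s\alpha_j,\qquad C=\sum s\alpha_j^2,$$
where the sums range over the edges of $P'$ whose direction is not $j$. The number $A$ is the total increase of $\sum_{i\ne j}t_i$, so it is determined by the endpoints, and $A<cZ$. The endpoints also determine $B$ and $C$ modulo $M$. Since $0\le B,C<M$, they determine $B$ and $C$ exactly.

The three sums are therefore the same as for $P$, that is, $B=u_jA$ and $C=u_j^2A$. It follows that
$$\sum s(\alpha_j-u_j)^2=C-2u_jB+u_j^2A=0.$$
All steps are positive, so $\alpha_j=u_j$ on every edge of $P'$ whose direction is not $j$. As $j$ was arbitrary, $P'$ is of type $u$.

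By Observation 1, each edge of type $u$ advances the layer of $x$ by one. Hence the number of edges of $P'$ is congruent to $L$ modulo $p$. Since $L<p$, it is at least $L$. ∎

Thus the endpoints of every canonical path with $L$ edges are among the pairs that must be separated. Giving each edge length $1/L$ yields a fractional multicut of cost $m/L$.

**Integral solution.** Property (P2) follows from the next lemma, since $7\eta\le\delta$.

**Lemma 3.5.** *If a set $E'$ of $\kappa m$ edges of $G$ contains no canonical path with $L$ edges, then $\kappa<1/2+7\eta$.*

Lemmas 3.4 and 3.5, together with the bound on the size of $G$, give Theorem 1.1. We now prove Lemma 3.5.

*Proof.* Call the edges of $E'$ *surviving*. Each bundle is a union of $p^2$ bicliques. For such a biclique $K$, let $\kappa(K)$ be the fraction of its edges that survive. For $a\in\{0,\dots,q\}$, let $\psi_K(a)$ be the minimum, over subsets $R$ of the tail set with density at least $a/q$, of the density in the head set of the vertices reached from $R$ by a surviving edge of $K$.

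**Claim 3.1.** $\ \frac1q\sum_{a=1}^q\psi_K(a-1)\ge\kappa(K)-\eta$.

*Proof.* Let $\sigma=p^{c-1}$ be the size of each side of $K$. Let $\theta_1\le\dots\le\theta_\sigma$ be the surviving out-degrees in $K$, divided by $\sigma$. For $a\ge1$, a set of at least $a\sigma/q$ tails contains one whose normalized out-degree is at least $\theta_{\lceil a\sigma/q\rceil}$. Hence $\psi_K(a)\ge\theta_{\lceil a\sigma/q\rceil}$, and
$$\kappa(K)=\int_0^1\theta_{\lceil\xi\sigma\rceil}\,d\xi\le\frac1q\sum_{a=1}^q\theta_{\lceil a\sigma/q\rceil}\le\frac1q\sum_{a=1}^q\psi_K(a).$$
Shifting the index by one decreases the last expression by at most $\psi_K(q)/q\le\eta$. ∎

For a bundle $e$, let $\kappa(e)$ and $\psi_e(a)$ be the averages of $\kappa(K)$ and $\psi_K(a)$ over its $p^2$ bicliques. Given a type $u$ and $h_0\in\mathbb F_p$, call a bundle $e$ of type $u$ *typical* if the following holds for all $a\in\{0,\dots,q-1\}$ and $\ell\in[L]$: the average of $\psi_K(a)$ over the bicliques of $e$ leaving $\Lambda_u(h_0-\ell)$ is at least $\psi_e(a)-\eta$.

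**Claim 3.2.** *There are $u$ and $h_0$ such that, for a uniformly random bundle $e$ of type $u$,*
$$\mathbb E[\kappa(e)]-\Pr[e\text{ is not typical}]\ge\kappa-\eta/4.$$

*Proof.* Choose $u$ and $h_0$ uniformly, and then choose $e$. All types have the same number of bundles, and each bundle has $p$ types. Hence $e$ is uniform among all bundles, so $\mathbb E[\kappa(e)]=\kappa$. Given $e$, the type $u$ is a uniform compatible type, and $h_0$ is uniform and independent of it. By Lemma 3.1 and a union bound over $a$ and $\ell$, the bundle fails to be typical with probability at most $qL\cdot q^2/(4p)\le\eta/4$. The inequality thus holds on average over $(u,h_0)$. ∎

Fix such $u$ and $h_0$. We now define the potential. For a cell $w$ and $a\in[q]$, let $N(w,a)$ be the least $\ell\in[L]$ for which there is a set $R\subseteq\Lambda_u(h_0-\ell)$, of density at least $a/q$, such that no surviving path of type $u$ with $\ell$ edges starts in $\{w\}\times R$. This is well defined, because $\ell=L$ qualifies by assumption. Fix one such set for $\ell=N(w,a)$, and denote it by $R(w,a)$.

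**Claim 3.3.** *Let $e$ be a bundle of type $u$ from $w$ to $w'$, and let $a,a'\in[q]$. Suppose that*

*(i) $e$ is typical,*

*(ii) the direction of $e$ is balanced for $R(w,a)$, and*

*(iii) $a'/q\le\psi_e(a-1)-2\eta$.*

*Then $N(w',a')<N(w,a)$.*

*Proof.* Let $\ell=N(w,a)$ and $R=R(w,a)$. Let $\{w'\}\times R'$ be the set of vertices reached from $\{w\}\times R$ by a surviving edge of $e$. Then $R'\subseteq\Lambda_u(h_0-\ell+1)$.

Consider the $p$ bicliques of $e$ leaving $\Lambda_u(h_0-\ell)$. By (ii), for all but $\eta p$ of them, $R$ contains at least an $(a-1)/q$-fraction of the tail set. For each such biclique $K$, the set $R'$ contains at least a $\psi_K(a-1)$-fraction of the head set. The head sets partition the next layer into equal parts, and $\psi_K\le1$. So the density of $R'$ is at least the average of $\psi_K(a-1)$ over all $p$ bicliques, minus $\eta$. By (i) and (iii), this density is at least $\psi_e(a-1)-2\eta\ge a'/q$.

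In particular $R'$ is nonempty, so $\ell\ge2$. A surviving path of type $u$ with $\ell-1$ edges starting in $\{w'\}\times R'$ would extend backwards to one with $\ell$ edges starting in $\{w\}\times R$. Hence there is no such path, and $N(w',a')\le\ell-1$. ∎

Now choose a bundle $e$ of type $u$ and $a,a'\in[q]$ uniformly and independently. Let $e$ lead from $w$ to $w'$, and let
$$\pi=\Pr[N(w',a')<N(w,a)].$$
We bound $\pi$ from both sides.

For the lower bound, note that given $e$ and $a$, condition (iii) holds with probability at least $\psi_e(a-1)-3\eta$. By Claim 3.1, it holds with overall probability at least $\mathbb E[\kappa(e)]-4\eta$. Next, if there are $W$ cells, then there are $W\cdot c\,rd/2$ bundles of type $u$. At most $rd$ of them leave a given cell in a given direction. By Lemma 3.2, for each $a$ at most $W\cdot(q^3/4)\,rd$ of them violate (ii). So (ii) fails with probability at most $q^3/(2c)=\eta/2$. Claims 3.2 and 3.3 now give
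$$\pi\ge\mathbb E[\kappa(e)]-4\eta-\Pr[e\text{ is not typical}]-\eta/2>\kappa-5\eta.$$

For the upper bound, fix a direction $i$. A bundle of type $u$ with direction $i$ and step $s$ adds to its cell $s$ times a vector $\mu_i$ that depends only on $u$ and $i$. The cells are partitioned into the lines $\{w_0+\xi\mu_i:0\le\xi<Z\}$, where $w_0$ ranges over the cells with $t_i=0$. On each line, these bundles form a copy of $D$. Thus the bundles of type $u$ are partitioned into copies of $D$. Applying Lemma 3.3 to each copy gives $\pi\le1/2+2\eta$.

The two bounds together give $\kappa<1/2+7\eta$. ∎

## 4. BOUNDED DEGREE

We now prove Theorem 1.3. Let $G$ be the graph of Section 3 with $\delta=1/4$, and let $m$ be its number of edges. After any $m/4$ or fewer edges are deleted from $G$, a geodesic with $L$ edges remains. Every vertex $v$ of $G$ has total degree $\deg(v)\ge6$.

Replace each vertex $v$ by a cubic graph $X_v$ from Fact 2.1 with between $\deg(v)$ and $2\deg(v)$ nodes, and direct each edge of $X_v$ both ways. Attach the edges of $G$ incident to $v$ to distinct nodes of $X_v$. The resulting graph $G'$ has $n'\le4m$ nodes. Any path from $X_v$ to $X_{v'}$ has at least $\mathrm{dist}_G(v,v')$ edges, since it projects to a walk in $G$.

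**Lemma 4.1.** $\mathrm{sep}_L(G')>n'/400$.

*Proof.* Let $S$ be a set of at most $n'/400\le m/100$ edges of $G'$. From the undirected graph $X_v$, remove the edges that have at least one of their two orientations in $S$, and let $k_v$ be their number. Call a remaining component *small* if it contains at most half of the nodes of $X_v$. A small component $C$ has at least $|C|/12$ removed edges leaving it, and each removed edge leaves at most two components. So the small components contain at most $24k_v$ nodes in total. All other nodes of $X_v$ lie in a single component, which is strongly connected in $G'\setminus S$.

Call an edge of $G$ *lost* if it belongs to $S$ or is attached to a node of a small component. Each node carries at most one edge of $G$, so at most $24|S|\le m/4$ edges are lost. Hence some geodesic of $G$ with $L$ edges contains no lost edge. Its consecutive edges can be joined inside the graphs $X_v$ while avoiding $S$. This gives a path in $G'\setminus S$ whose endpoints are at distance at least $L$ in $G'$. ∎

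It remains to make the graph regular. All in- and out-degrees of $G'$ are $3$ or $4$. Exactly $n'-m$ nodes have out-degree $3$, and equally many have in-degree $3$. Take $L$ copies of $G'$, indexed by $\mathbb Z_L$. For each $j$, add a perfect matching directed from the nodes of out-degree $3$ in copy $j$ to the nodes of in-degree $3$ in copy $j+1$. The new graph is simple, has all in- and out-degrees equal to $4$, and has $n=Ln'=L^{O(1)}$ vertices.

A path that leaves a copy and returns to it uses at least $L$ matching edges. Thus pairs at distance at least $L$ within a copy remain at distance at least $L$. A set of at most $n/400$ edges contains at most $n'/400$ edges of some copy, and by Lemma 4.1 it fails to separate one of these pairs. This proves Theorem 1.3.

## 5. UPPER BOUNDS

**Proof of Theorem 1.2(a).** We use the familiar random ordering argument. Give each vertex an independent uniform rank in $[L]$, and keep only the edges along which the rank strictly increases. No path with $L$ edges remains, and each edge is deleted with probability $\frac12+\frac1{2L}$. This proves the first statement.

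For the second, we may assume $0<F\le m$. Take a fractional multicut $x$ of cost $F$, and let $L=\lceil\sqrt{m/F}\rceil$. Delete the $m_1\le LF$ edges with $x_e\ge1/L$. Every remaining source-sink path has more than $L$ edges, so the random ranks applied to the remaining edges complete a multicut. Its expected size is
$$m_1+\Big(\frac12+\frac1{2L}\Big)(m-m_1)\le\frac m2+\frac m{2L}+\frac{LF}2\le\frac m2+2\sqrt{mF}.\qquad∎$$

**Proof of Theorem 1.2(b).** We combine random ranks with Valiant's classification of edges by bit position [17]. Let $Q=2^k$ be the largest power of $2$ with $Q^4\le n^\gamma$. Apply Fact 2.2 with $\Delta=Q-1$, which deletes $o(m)$ edges. Number the strongly connected components of the remaining graph in topological order, using integers with $b=\lceil\log_2n\rceil$ bits.

We keep all remaining edges inside components, and call the other remaining edges *crossing*. The *position* of a crossing edge is the most significant bit in which the numbers of its two components differ. Divide the $b$ positions into $\lceil b/k\rceil$ groups of at most $k$ consecutive positions. Some group accounts for a fraction
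$$\rho\ge1/\lceil b/k\rceil\ge\gamma/5-o(1)$$
of the crossing edges.

For a component $C$, let $\mathrm{mid}(C)$ be the integer formed by its bits in this group, and let $\mathrm{high}(C)$ be the string of its more significant bits. Let $g,g'$ be independent uniformly random functions with values in $[Q]$. Give $C$ the rank
$$\big(g(\mathrm{high}(C)),\ \mathrm{mid}(C),\ g'(C)\big),$$
and keep a crossing edge if and only if the rank strictly increases along it in lexicographic order.

An edge whose position lies in the chosen group is always kept. If its position is more significant, the first coordinates of its two ranks are independent. If its position is less significant, the first two coordinates agree and the third coordinates are independent. In both cases the edge is kept with probability at least $\frac12-\frac1{2Q}$. For large $n$, the expected total number of deleted edges is therefore at most
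$$o(m)+(1-\rho)\Big(\frac12+\frac1{2Q}\Big)m\le\Big(\frac12-\frac\gamma{10}+o(1)\Big)m\le\Big(\frac12-\frac\gamma{11}\Big)m.$$

There are at most $Q^3$ ranks, so a surviving path visits at most $Q^3$ components. The distance in $G$ between its endpoints is thus at most $Q^3(Q-1)+(Q^3-1)<n^\gamma$. ∎

We do not know the true dependence of the worst-case fraction on $\gamma$, nor whether the fraction $1/2-\delta$ can be reached at polynomial distance with degrees bounded in terms of $\delta$.
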